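# A Sharp Dimension-Free Quantum Witsenhausen Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classically, the maximal correlation coefficient controls both how nearly a channel preserves a $\chi^2$-divergence and how well two parties can agree on a bit. In quantum theory these roles fall to two coefficients. The square of the geometric mean coefficient $\mu_{GM}$ is a $\chi^2$ contraction coefficient, while the arithmetic mean coefficient $\mu_{AM}$ is the largest correlation of local measurements. George and Tomamichel asked whether the first can equal one when the second does not. We show that it cannot, and we determine the sharp asymptotic relation. As $\varepsilon\to0$, every finite-dimensional state with $\mu_{GM}\ge1-\varepsilon$ satisfies
$$1-\mu_{AM}\le\frac{\pi^4/8+o(1)}{\ln^2(1/\varepsilon)},$$
uniformly in the dimension. Explicit states attain the constant, even when arbitrarily many copies are measured jointly. Thus the two notions coincide in the exact case but can be exponentially far apart in the approximate case. With unlimited copies, the worst-case error in extracting a uniform common bit has order $1/\ln^2(1/\varepsilon)$, compared with $O(\sqrt\varepsilon)$ classically.

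## I. Introduction

A joint distribution can be read as a resource shared by two parties or as the input and output of a channel. The maximal correlation coefficient $\mu$ is informative under both readings. Under the first, Witsenhausen [2] showed that non-communicating parties can extract a common bit from many copies with vanishing error exactly when $\mu=1$. His result is robust: if $\mu\ge1-\varepsilon$, they can approach error $\arccos(1-\varepsilon)/\pi=O(\sqrt\varepsilon)$. Under the second reading, $\mu^2$ is the input-dependent $\chi^2$ contraction coefficient [3]. A channel that nearly preserves some $\chi^2$-divergence therefore leaves a nearly perfect common bit between its input and output.

In quantum theory the two readings lead to different quantities. Building on Beigi [4] and Cao and Lu [5], George and Tomamichel [1] attached a coefficient $\mu_f$ to each normalized operator monotone function $f$. Two members of this family divide the classical properties between them:

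- $\mu_{GM}$ tensorizes, and its square is a $\chi^2$ contraction coefficient. It equals one exactly when the associated channel can be reversed on the reference state and a second state.
- $\mu_{AM}$ is the largest classical maximal correlation obtainable by local measurements. It equals one exactly when a single copy yields a perfectly correlated, non-constant bit.

Always $\mu_{AM}\le\mu_{GM}$. The two open problems of [1] concern the converse. Can $\mu_{AM}(\rho)<1=\mu_{GM}(\rho)$? Can $\mu_{AM}(\rho)<1$ while $\mu_{AM}(\rho^{\otimes n})\to1$? Behind both is the question of how much measurable correlation is guaranteed by reversibility.

This paper answers that question to leading order as $\mu_{GM}\to1$. The exact classical equivalence survives, and it is stable uniformly in the dimension. However, the stability is only logarithmic, and this cannot be improved.

### A. Overview of Paper and Results

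In Section II, we express the coefficients through a single contraction and the modular flows of the marginals. The basic estimate is that the loss of norm under this contraction grows by at most a factor $e^{2\pi|t|}$ along the flow.

In Sections III and IV, we prove the main upper bound and construct states that attain it.

> **Result 1** (Thms. 10 and 14, Simplified). As $\varepsilon\to0$, uniformly in $n\ge1$,
> $$\sup\big\{1-\mu_{AM}(\rho^{\otimes n}):\ \mu_{GM}(\rho)\ge1-\varepsilon\big\}=\frac{\pi^4/8+o(1)}{\ln^2(1/\varepsilon)},$$
> where the supremum is over all finite-dimensional bipartite states. For the logarithmic mean coefficient $\mu_{LM}$, the same holds with constant $\pi^4/24$.

In particular, both questions of [1] have negative answers (Corollary 11). The separation they anticipate nevertheless exists in quantitative form, already for a mixture of one pure state and one product state.

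> **Result 2** (Thm. 14, Simplified). For every sufficiently large $d$, there is a state with local dimensions at most $d$ such that $\mu_{GM}(\rho)\ge1-e^{-d}$, but $\mu_{AM}(\rho^{\otimes n})\le1-d^{-2}$ for all $n$.

In Section V, we turn to Witsenhausen's task itself.

> **Result 3** (Thm. 17, Simplified). Among finite-dimensional states with $\mu_{GM}\ge1-\varepsilon$, the worst-case error in extracting a uniform common bit from unlimited copies is $\Theta(1/\ln^2(1/\varepsilon))$ as $\varepsilon\to0$.

We also determine how far a small spectral gap can be raised by evolving, for a standard Gaussian time, under the Hamiltonian of the channel's fixed point (Corollary 18).

### B. Relation to Previous Work

The closest work is [1], whose definitions and interpolation bound we use. The exact equivalence in Corollary 11 can also be derived from the fixed-point theory underlying Petz's sufficiency theorem [6]. That argument gives no rate, and the rate is the contribution here. Approximate recovery from a small loss of $\chi^2$-divergence was proved in [7], but recovery concerns states and does not itself supply correlated observables. Wirth [8] compares the spectral gaps of a semigroup in different inner products, and Wan and Wu [9] prove Cheeger inequalities for KMS-symmetric semigroups. Those works study different quantities from the measured correlation considered here.

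Several of our tools have precedents. The growth estimate is the argument behind the chaos bound [10] and its modular version [11]. Harnack and Poisson estimates were recently applied to quantum entropy inequalities in [12], [13]. Lemma 7 is standard for non-commutative Dirichlet forms [14], and Proposition 13 uses an analogue of the spectral profile [15]. Convolving a positive function with a Dirichlet eigenfunction is familiar from linear programming bounds for codes [16]. Hyperbolic kernels like the one in our example appear in exactly detailed-balanced Gibbs samplers [17].

## II. Maximal Correlation Coefficients and the Modular Flow

In this section, we put the coefficients in a common form and establish the estimates used in the rest of the work.

### A. Preliminaries

Systems are finite-dimensional unless stated otherwise. We write $\langle x,y\rangle=\operatorname{Tr}[x^*y]$, with norm $\|\cdot\|$, and $|v|=(v^*v)^{1/2}$. The positive and negative parts of a Hermitian $h$ are $h_\pm$. Throughout, $L=\ln(1/\varepsilon)$.

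Let $\rho_{AB}$ have marginals $\alpha$ and $\beta$, which we take to be invertible by restricting to their supports. There is a unique channel $\mathcal E$ such that
$$\operatorname{Tr}[(X^{\mathsf T}\otimes Y)\rho]=\operatorname{Tr}[Y\mathcal E(\alpha^{1/2}X\alpha^{1/2})],$$
where the transpose is taken in an eigenbasis of $\alpha$ [1]. Define
$$Tx=\beta^{-1/4}\mathcal E(\alpha^{1/4}x\alpha^{1/4})\beta^{-1/4},\qquad S=T^*T .$$
Both maps are completely positive, $T\alpha^{1/2}=\beta^{1/2}$, and $T^*\beta^{1/2}=\alpha^{1/2}$.

Let $Kx=[\ln\alpha,x]$, and let $U_t=e^{itK}$ be the modular flow. We use the same symbols on $B$, with $\beta$ in place of $\alpha$. For $x=\alpha^{1/4}X\alpha^{1/4}$ and $y=\beta^{1/4}Y\beta^{1/4}$,
$$\operatorname{Tr}[(X^{\mathsf T}\otimes Y^*)\rho]=\langle y,Tx\rangle,\qquad \operatorname{Tr}[\alpha X]=\langle\alpha^{1/2},x\rangle. \tag{1}$$
We call $x$ *centered* if $x\perp\alpha^{1/2}$, and likewise for $y$.

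**Definition 4.** For an even function $c:\mathbb R\to[1,\infty)$, let
$$\mu_c(\rho)=\max\big\{|\langle y,Tx\rangle|:\ x,y\text{ centered},\ \langle x,c(K)x\rangle\le1,\ \langle y,c(K)y\rangle\le1\big\}.$$
The weight $c$ is *admissible with curvature* $a>0$ if $c(\omega)=1+a\omega^2+O(\omega^4)$ near zero and $\inf_{|\omega|\ge s}c(\omega)>1$ for every $s>0$.

Since $T$ and $c(K)$ preserve Hermiticity, the maximum is attained on Hermitian operators. The coefficient $\mu_f$ of [1], for a standard monotone $f\ge f_{GM}$, corresponds to $c(\omega)=e^{-\omega/2}f(e^\omega)$:

| Coefficient | Weight $c(\omega)$ | Curvature $a$ |
|---|---|---|
| $\mu_{GM}$ | $1$ | not admissible |
| $\mu_{LM}$ | $\sinh(\omega/2)/(\omega/2)$ | $1/24$ |
| $\mu_{AM}$ | $\cosh(\omega/2)$ | $1/8$ |

For $\mu_{AM}$, the constraint on a Hermitian $X$ is $\operatorname{Tr}[\alpha X^2]\le1$. Measuring the optimal observables therefore attains $\mu_{AM}$, and by data processing [1] no local measurements do better.

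**Fact 5** (Harnack's inequality). If $h$ is holomorphic with $\operatorname{Re}h\ge0$ on the strip $|\operatorname{Re}z|<b$, then $\operatorname{Re}h(it)\le e^{\pi|t|/(2b)}\operatorname{Re}h(0)$ for real $t$.

This is the half-plane inequality, transported by $z\mapsto e^{-i\pi z/(2b)}$.

### B. The Defect and its Properties

Define the *defect* of one operator, and of a pair, by
$$\mathcal D(x)=\|x\|^2-\|Tx\|^2=\langle x,(1-S)x\rangle,$$
$$\mathcal D(x,y)=\|x\|^2+\|y\|^2-2\operatorname{Re}\langle y,Tx\rangle=\mathcal D(x)+\|y-Tx\|^2 .$$

**Lemma 6.** The map $T$ is a contraction, and $\mathcal D(U_tx,U_ty)\le e^{2\pi|t|}\mathcal D(x,y)$. In particular,
$$\mathcal D(U_tx)+\|U_tTx-TU_tx\|^2\le e^{2\pi|t|}\mathcal D(x). \tag{2}$$

*Proof.* Put $T_z=e^{-zK}Te^{zK}$. The adjoint of $T_{1/4}$ is $\beta^{1/2}Y\mapsto\alpha^{1/2}\mathcal E^*(Y)$, and that of $T_{-1/4}$ is $Y\beta^{1/2}\mapsto\mathcal E^*(Y)\alpha^{1/2}$. Both are contractions by the Schwarz inequality. As in [1], the three-line theorem shows that $T_z$ is a contraction for $|\operatorname{Re}z|\le1/4$. Apply Fact 5 to $\|x\|^2+\|y\|^2-2\langle y,T_zx\rangle$. Taking $y=Tx$ gives (2). ∎

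Thus $\sqrt{\mathcal D}$ is a seminorm, bounded by $\|\cdot\|$ and vanishing on $\alpha^{1/2}$.

**Lemma 7.** For Hermitian $h$ and arbitrary $v$,
$$\mathcal D(h_+)+\mathcal D(h_-)\le\mathcal D(h),\qquad \mathcal D(|v|)+\mathcal D(|v^*|)\le2\mathcal D(v).$$

*Proof.* The first inequality follows from $\langle h_+,Sh_-\rangle\ge0$. For the second, the matrices
$$M_\pm=\begin{pmatrix}|v^*|&\pm v\\ \pm v^*&|v|\end{pmatrix}$$
are positive semidefinite. Expand $\langle M_-,(\mathrm{id}_2\otimes S)M_+\rangle\ge0$. ∎

We also need a flow relative to a second state. For a unit vector $\zeta\ge0$, let $P$ be its support projection, and take powers and logarithms of $\zeta$ on that support. On the space $\{v:v=vP\}$, define
$$K_\zeta v=(\ln\alpha)v-2v\ln\zeta,\qquad \zeta_t=e^{itK_\zeta}\zeta=\alpha^{it}\zeta^{1-2it}.$$

**Lemma 8.** For every unit $\zeta\ge0$, we have $\mathcal D(\zeta_t)\le e^{2\pi|t|}\mathcal D(\zeta)$.

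*Proof.* The function
$$h(z)=\operatorname{Tr}\big[\alpha^{-z/2}\zeta^{1+2z}\alpha^{-z/2}\,S(\alpha^{z/2}\zeta^{1-2z}\alpha^{z/2})\big]$$
is entire, even, and bounded on vertical strips. The map $\Phi(X)=\alpha^{-1/4}S(\alpha^{1/4}X\alpha^{1/4})\alpha^{-1/4}$ is unital and completely positive. On $\operatorname{Re}z=1/2$, the value $h(z)$ pairs an operator of trace norm one with the image under $\Phi$ of a contraction. Hence $|h|\le1$ on $|\operatorname{Re}z|\le1/2$.

For $w_t=\alpha^{it/2}\zeta^{1-2it}\alpha^{it/2}$, we have $1-h(it)=\mathcal D(w_t)$. Fact 5 gives $\mathcal D(w_t)\le e^{\pi|t|}\mathcal D(\zeta)$. Since $\zeta_t=U_{t/2}w_t$, the claim follows from (2). ∎

The last lemma reduces our problem to finding one operator on $A$ with small defect and slow modular evolution. Write $q(\omega)=1-e^{-\omega^2}$, so that $q(\omega)\le\min(\omega^2,1)$.

**Lemma 9.** Let $c$ be admissible with curvature $a$. There is a constant $C$, depending only on $c$, such that every centered unit $x$ satisfies
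$$1-\mu_c\le a\langle x,q(K)x\rangle+C\|q(K)x\|^2+C\sqrt{\mathcal D(x)}.$$

*Proof.* Put $y=Tx$ and $b=1-c^{-1/2}$. The pair $(1-b(K))x$, $(1-b(K))y$ is feasible in Definition 4. Expand its objective value, using $\|Sx-x\|\le\sqrt{\mathcal D(x)}$ and $\|T\|\le1$. With $\psi=b+b^2/2$, this gives
$$1-\mu_c\le\langle x,\psi(K)x\rangle+\langle y,\psi(K)y\rangle+2\sqrt{\mathcal D(x)}.$$
The function $\psi$ is bounded and equals $\frac a2\omega^2+O(\omega^4)$ near zero. Hence $\psi\le\frac a2q+C'q^2$ for some $C'$.

This majorant is a linear combination of $1$, $e^{-\omega^2}$ and $e^{-2\omega^2}$, each of which is an average of $e^{it\omega}$ over a possibly degenerate Gaussian. By (2),
$$|\langle y,U_ty\rangle-\langle x,U_tx\rangle|\le2e^{\pi|t|}\sqrt{\mathcal D(x)}.$$
So the expectations of the majorant in $x$ and in $y$ differ by $O(\sqrt{\mathcal D(x)})$. ∎

## III. Measurable Correlation from Approximate Reversibility

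In this section, we establish the following.

> **Theorem 10.** Let $c$ be admissible with curvature $a$. Every state with $\mu_{GM}(\rho)\ge1-\varepsilon$ satisfies
> $$1-\mu_c(\rho)\le\frac{a\pi^4+o(1)}{\ln^2(1/\varepsilon)},$$
> where the $o(1)$ depends only on $c$ and $\varepsilon$ and vanishes as $\varepsilon\to0$.

**Corollary 11.** For a finite-dimensional state, the following are equivalent:

1. $\mu_{AM}(\rho)=1$;
2. $\mu_{GM}(\rho)=1$;
3. $\lim_n\mu_{AM}(\rho^{\otimes n})=1$;
4. $\rho$ has asymptotic common data, that is, local operations on $\rho^{\otimes n}$ produce a fixed non-constant common bit with vanishing error.

*Proof.* Theorem 10 gives $2\Rightarrow1$. The implications $1\Rightarrow3\Rightarrow2$ follow from $\mu_{AM}(\rho)\le\mu_{AM}(\rho^{\otimes n})\le\mu_{GM}(\rho)$. The implications $1\Rightarrow4\Rightarrow2$ are proved in [1]. ∎

The constant in Theorem 10 has a simple origin. Lemma 6 allows us to average along the modular flow over almost all of $|t|\le L/(2\pi)$. The lowest Dirichlet frequency of this interval is $\pi^2/L$. Averaging a *positive* operator attains this frequency, but the average may be nearly a multiple of $\alpha^{1/2}$ and so disappear upon centering. The rest of the section deals with this obstruction.

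For a unit $\zeta\ge0$ with support projection $P$, define
$$\theta(\zeta)=\langle\alpha^{1/2},\zeta\rangle,\qquad p(\zeta)=\operatorname{Tr}[\alpha P].$$
By Cauchy–Schwarz, $\theta(\zeta)^2\le p(\zeta)$.

### A. Slowing Down a Positive Operator

The relative flow lets us slow down a positive operator while controlling its overlap $\theta$. We use the Araki–Yamagami inequality $\||v|-|w|\|\le\sqrt2\|v-w\|$ [18].

**Lemma 12.** Let $\zeta\ge0$ be a unit vector and $\gamma,\tau>0$. If $\mathcal D(\zeta_t)\le\gamma$ for $0\le t\le\tau$, then there is a unit $\zeta'\ge0$ with
$$\theta(\zeta')^2\le\tfrac54\theta(\zeta),\qquad \mathcal D(\zeta')\le20\gamma,\qquad \|K\zeta'\|^2\le20\pi^2/\tau^2 .$$

*Proof.* Let $g(t)=\sqrt{2/\tau}\sin(\pi t/\tau)$ and
$$v_\omega=(2\pi)^{-1/2}\int_0^\tau g(t)e^{-i\omega t}\zeta_t\,dt .$$
Plancherel's theorem gives $\int\|v_\omega\|^2d\omega=1$ and
$$\int\langle v_\omega,e^{K_\zeta/2}v_\omega\rangle\,d\omega=\theta(\zeta),\qquad \int\mathcal D(v_\omega)\,d\omega\le\gamma,\qquad \int\|(K_\zeta-\omega)v_\omega\|^2d\omega=\frac{\pi^2}{\tau^2}.$$
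The last identity uses integration by parts.

Divide these three relations by their right-hand sides and average them with weights $\frac45,\frac1{10},\frac1{10}$. This yields $\omega$ and a unit vector $v$, proportional to $v_\omega$, such that
$$\langle v,e^{K_\zeta/2}v\rangle\le\tfrac54\theta(\zeta),\qquad \mathcal D(v)\le10\gamma,\qquad \|(K_\zeta-\omega)v\|^2\le10\pi^2/\tau^2 .$$

Set $\zeta'=|v^*|$. Lemma 7 bounds its defect. Since $U_t\zeta'=|(e^{it(K_\zeta-\omega)}v)^*|$, the Araki–Yamagami inequality gives $\|K\zeta'\|\le\sqrt2\|(K_\zeta-\omega)v\|$.

Finally, write $\zeta'=vu^*$ with $u$ unitary. Then
$$\theta(\zeta')^2=\big|\langle\alpha^{1/4}u\zeta^{1/2},\alpha^{1/4}v\zeta^{-1/2}\rangle\big|^2\le\operatorname{Tr}[\alpha^{1/2}u\zeta u^*]\,\langle v,e^{K_\zeta/2}v\rangle .$$
The first factor on the right is at most one. ∎

### B. Small Overlap or a Long-Lived Orbit

We next show that either the overlap can be made small at little cost, or the relative flow keeps a small defect for much longer than Lemma 8 guarantees.

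**Proposition 13.** Fix an integer $J\ge1$ and put $\gamma=e^{-\sqrt L}$. If $L$ is sufficiently large in terms of $J$ and $\mu_{GM}\ge1-\varepsilon$, there is a unit $\zeta\ge0$ satisfying one of the following:

- (a) $\theta(\zeta)^2\le2^{-J}$ and $\mathcal D(\zeta)\le\gamma^{-4J}\varepsilon$;
- (b) $\theta(\zeta)^2\le\frac12$ and $\mathcal D(\zeta_t)\le\gamma$ for all $0\le t\le L^2$.

*Proof.* In this proof, $C$ denotes absolute constants.

**Step 1: halving the support.** The map $S$ has a centered Hermitian eigenvector $x$ with eigenvalue $\mu_{GM}^2\ge1-2\varepsilon$. Both $x_+$ and $x_-$ are nonzero, and
$$\mathcal D(x_+)\le\langle x_+,(1-S)x\rangle\le2\varepsilon\|x_+\|^2 .$$
The same bound holds for $x_-$. Their supports are orthogonal, so one of them, once normalized, has $p\le\frac12$.

Put $e_j=2\varepsilon\gamma^{-4(j-1)}$. Let $j\le J$ be the largest positive integer for which some unit $\zeta\ge0$ has $p(\zeta)\le2^{-j}$ and $\mathcal D(\zeta)\le e_j$. Fix such a $\zeta$, with support $P$. If $j=J$, then (a) holds, so assume $j<J$.

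**Step 2: rigidity inside $P$.** We claim that every unit $v=vP$ with $\mathcal D(v)\le e^{2\pi}\gamma^{-2}e_j$ satisfies
$$\|v^*v-\zeta^2\|_1\le C\gamma. \tag{3}$$
By continuity, choose $\lambda\ge0$ so that $h=|v|-\lambda\zeta$ has $\|h_+\|=\|h_-\|$. Since $\|h_+\|^2\le\langle h_+,|v|\rangle$, we have $\|h\|\le\sqrt2$ and hence $\lambda\le3$.

The supports of $h_+$ and $h_-$ are orthogonal and lie inside $P$. One of them has $\alpha$-weight at most $2^{-j-1}$. Maximality of $j$ and Lemma 7 therefore give
$$\tfrac12\gamma^{-4}e_j\|h\|^2\le\mathcal D(h)\le C\gamma^{-2}e_j .$$
Thus $\|h\|\le C\gamma$. As $|\lambda-1|\le\|h\|$, we obtain $\||v|-\zeta\|\le C\gamma$, which implies (3).

**Step 3: an orbit of large dimension gives (a).** Put $N=2^J$. Suppose that for some $s\in[0,1/N]$ and all complex coefficients $b_l$,
$$\Big\|\sum_{l=0}^Nb_l\zeta_{ls}\Big\|\ge\gamma\sum_{l=0}^N|b_l|. \tag{4}$$
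The span of the $\zeta_{ls}$ then has dimension $N+1$. By Lemma 8, every unit vector in it satisfies the hypothesis of (3).

Let $v_0,\dots,v_N$ be an orthonormal basis of this span. Polarization of (3) gives $\|v_l^*v_m\|_1\le C\gamma$ for $l\ne m$. By polar decomposition, $\langle|v_l^*|,|v_m^*|\rangle\le C\gamma$ as well. Hence
$$\sum_l\theta(|v_l^*|)\le\Big\|\sum_l|v_l^*|\Big\|\le\sqrt{(N+1)(1+CN\gamma)}.$$
For large $L$, some $|v_l^*|$ has $\theta^2\le1/N$. By Lemma 7, its defect is at most $2e^{2\pi}\gamma^{-2}e_j\le\gamma^{-4J}\varepsilon$. So (a) holds.

**Step 4: an orbit of small dimension gives (b).** Suppose (4) fails for every $s\in[0,1/N]$. Fix such an $s$ and put $W=e^{isK_\zeta}$. There is a polynomial $\varphi$ of degree $r\le N$, with coefficient vector of $\ell^1$ norm one, such that $\|\varphi(W)\zeta\|\le\gamma$.

Write $\varphi(z)=b\prod_{l=1}^r(z-z_l)$. Let $\hat z_l=z_l/|z_l|$, with $\hat z_l=1$ if $z_l=0$. For $|z|=1$,
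$$|z-z_l|\ge\tfrac12(1+|z_l|)\,|z-\hat z_l| .$$
Also $|b|\prod_l(1+|z_l|)\ge1$. Therefore $|\varphi(z)|\ge2^{-N}\prod_l|z-\hat z_l|$ on the unit circle.

Define
$$w_l=\prod_{i\le l}(W-\hat z_i)\,\zeta,\qquad d_{m,l}=\sqrt{\mathcal D(W^mw_l)}.$$
The spectral theorem gives $d_{m,r}\le\|w_r\|\le2^N\gamma$ for all $m$. For large $L$, Lemma 8 gives $d_{0,l}\le2^Ne^\pi\sqrt{e_j}\le2^N\gamma$.

The identity $Ww_l=\hat z_{l+1}w_l+w_{l+1}$ implies $d_{m+1,l}\le d_{m,l}+d_{m,l+1}$. By induction, $d_{m,l}\le2^N\gamma(m+1)^{r-l}$. In particular,
$$\mathcal D(\zeta_{ms})\le4^N(m+1)^{2N}\gamma^2 .$$
For $0\le t\le L^2$, take $m=\lceil NL^2\rceil$ and $s=t/m$. The right-hand side is at most $\gamma$ for large $L$. Since $\theta(\zeta)^2\le p(\zeta)\le\frac12$, (b) holds. ∎

### C. Establishing Theorem 10

*Proof of Theorem 10.* Fix $0<\delta\le\frac14$, and choose $J$ with $\frac54\,2^{-J/2}\le\delta^2/60$. Apply Proposition 13. All error terms below depend only on $c$ and $\delta$.

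**Case (b).** Lemma 12 with $\tau=L^2$ gives a unit $\zeta'\ge0$ with $\theta(\zeta')^2\le0.9$, defect $O(e^{-\sqrt L})$, and $\|K\zeta'\|^2=O(L^{-4})$. Center and normalize $\zeta'$. Lemma 9 then gives $1-\mu_c=O(L^{-4})$.

**Case (a).** Apply Lemmas 8 and 12 on an interval of length $\delta L/(2\pi)$. We obtain a unit $\zeta'\ge0$ with
$$\theta(\zeta')^2\le\frac{\delta^2}{60},\qquad \mathcal D(\zeta')\le20e^{4J\sqrt L-(1-\delta)L},\qquad \|K\zeta'\|\le\frac{90}{\delta L}.$$
Now set
$$\tau=\frac{(1-2\delta)L}{2\pi},\qquad k=\frac{\pi}{2\tau},\qquad z=\int_{-\tau}^{\tau}\frac k2\cos(kt)\,U_t\zeta'\,dt .$$
The kernel is a probability density, so $z\ge0$, $\|z\|\le1$, and $\langle\alpha^{1/2},z\rangle=\theta(\zeta')$. By (2),
$$\mathcal D(z)\le20e^{4J\sqrt L-\delta L}.$$

Integrating by parts twice gives
$$(k^2-K^2)z=\tfrac{k^2}2(U_\tau+U_{-\tau})\zeta' .$$
The right-hand side is positive semidefinite, so its inner product with $z$ is non-negative. Consequently,
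$$\|Kz\|^2\le k^2\|z\|^2,\qquad \|K^2z\|\le2k^2. \tag{5}$$

It remains to check that $z$ survives centering. The quantity $\langle\zeta',U_t\zeta'\rangle$ is always non-negative. It is also at least $1-\frac12t^2\|K\zeta'\|^2$, and hence at least $\frac12$ for $|t|\le\delta L/90$.

The interval $[-\tau,\tau]$ can be divided into at most $30/\delta$ pieces of length at most $\delta L/90$. Two independent samples from the kernel land in the same piece with probability at least $\delta/30$. Thus $\|z\|^2\ge\delta/60$, and
$$\|z-\theta(\zeta')\alpha^{1/2}\|^2\ge(1-\delta)\|z\|^2 .$$

Apply Lemma 9 to the normalization of this centered operator. By (5),
$$1-\mu_c\le\frac{ak^2}{1-\delta}+O(L^{-4})=\frac{a\pi^4}{(1-\delta)(1-2\delta)^2L^2}+O(L^{-4}).$$
Letting $L\to\infty$ and then $\delta\to0$ completes the proof. ∎

## IV. An Exponential Separation

In this section, we show that Theorem 10 is optimal and that joint measurements on many copies do not improve it.

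> **Theorem 14.**
> 1. There are states $\rho_\varepsilon$ of local dimension $O(L\ln L)$, with $\mu_{GM}(\rho_\varepsilon)\ge1-\varepsilon$ for small $\varepsilon$, such that for every admissible $c$ with curvature $a$,
> $$1-\sup_{n\ge1}\mu_c(\rho_\varepsilon^{\otimes n})\ge\frac{a\pi^4-o(1)}{L^2}\qquad(\varepsilon\to0).$$
> 2. For every sufficiently large $d$, some state with local dimensions at most $d$ has $\mu_{GM}\ge1-e^{-d}$ and $\sup_n\mu_{AM}(\rho^{\otimes n})\le1-d^{-2}$.

### A. The States

Fix $0<\kappa<\frac12$ and an integer $N\ge1$, and put $D=2N+2$. On $\mathbb C^D$, define
$$H=\operatorname{diag}(j\kappa)_{0\le j<D},\qquad G_{jl}=\operatorname{sech}\frac{\kappa(j-l)}4,\qquad F=(1+G)^{-1}.$$
The probability density $2\operatorname{sech}(2\pi t)$ has characteristic function $\operatorname{sech}(\omega/4)$. Hence
$$\langle v,Gv\rangle=\int_{\mathbb R}2\operatorname{sech}(2\pi t)\Big|\sum_jv_je^{ij\kappa t}\Big|^2dt. \tag{6}$$
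In particular, $G\ge0$ and $0\le F\le1$.

Let $A=B=\mathbb C^D\oplus\mathbb C$, extend $F$ by zero, and set
$$\alpha=\kappa^6\frac{e^H}{\operatorname{Tr}e^H}\oplus(1-\kappa^6),\qquad Z=\alpha^{1/4}F\alpha^{1/4}.$$
The Hermitian part of $e^{H/4}Ge^{-H/4}$ is the all-ones matrix, which is positive semidefinite. Therefore $M=\alpha^{1/4}F\alpha^{-1/4}$ is a contraction, and
$$Z^2=\alpha^{1/2}M^*M\alpha^{1/2}\le\alpha .$$
With $\sigma=\alpha-Z^2$ and $|\psi\rangle=\sum_{j,l}Z_{jl}|j\rangle|l\rangle$, define
$$\rho=|\psi\rangle\langle\psi|+\frac{\sigma\otimes\sigma}{\operatorname{Tr}\sigma}. \tag{7}$$
Since $Z$ is real and symmetric, $\rho$ is a state with both marginals equal to $\alpha$. By (1),
$$Tx=FxF+\frac{\langle r,x\rangle}{\operatorname{Tr}\sigma}\,r,\qquad r=\alpha^{1/2}-F\alpha^{1/2}F. \tag{8}$$
Thus $T$ is a positive semidefinite operator on Hilbert–Schmidt space. We also have $\|r-\alpha^{1/2}\|\le\kappa^3$ and $1-\kappa^6\le\operatorname{Tr}\sigma\le1$.

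### B. Establishing Theorem 14

**Lemma 15.** The state (7) satisfies
$$1-\mu_{GM}\le32(2N+1)\Big(\frac\pi\kappa+1\Big)\exp\Big[-\frac{2\pi^2}\kappa\Big(1-\frac2{N\kappa}\Big)\Big].$$

*Proof.* The coefficient $\mu_{GM}$ is the second largest eigenvalue of $T$. By (8), it is at least the second largest eigenvalue of $x\mapsto FxF$. Hence $1-\mu_{GM}\le2g_2$, where $g_2$ is the second smallest eigenvalue of $G$.

Take $v_j=(-1)^j\binom Nj$ for $0\le j\le N$. This vector and its shift by $N+1$ are orthogonal and have the same Rayleigh quotient. Thus $g_2\le2\langle v,Gv\rangle/\|v\|^2$. Using (6) and $\|v\|^2=\binom{2N}N\ge4^N/(2N+1)$,
$$\frac{\langle v,Gv\rangle}{\|v\|^2}\le8(2N+1)\int_0^\infty e^{-2\pi t}\sin^{2N}(\kappa t/2)\,dt .$$
For $t=\pi/\kappa-s$ with $0\le s\le\pi/\kappa$, the integrand is at most
$$\exp\Big(-\frac{2\pi^2}\kappa+2\pi s-\frac{N\kappa^2s^2}4\Big)\le\exp\Big(-\frac{2\pi^2}\kappa+\frac{4\pi^2}{N\kappa^2}\Big).$$
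The range $t\ge\pi/\kappa$ contributes at most $e^{-2\pi^2/\kappa}$. ∎

**Lemma 16.** Let $c$ be admissible with curvature $a$. As $\kappa\to0$ with $N\kappa^2\to0$, the state (7) satisfies
$$1-\sup_n\mu_c(\rho^{\otimes n})\ge(1-o(1))\,a\kappa^2/4 .$$

*Proof.* Fix $0<\delta<1$.

**Step 1: a Wirtinger inequality.** Let $\nu_j=j-\nu$ for an arbitrary real $\nu$. If $R\ge1$ and $(2D+1)/R^2\le4\delta$, we claim that every $v\in\mathbb C^D$ satisfies
$$\sum_j\min(\nu_j^2,R^2)|v_j|^2+R^2\Big|\sum_jv_j\Big|^2\ge\frac{1-\delta}4\|v\|^2. \tag{9}$$
Put $n_j=\min(\nu_j^2,R^2)-(1-\delta)/4$. There is nothing to prove unless some $n_l<0$. In that case $|\nu_l|<\frac12$, and every other $n_j$ is positive. By Cauchy–Schwarz applied to $v_l=\sum_jv_j-\sum_{j\ne l}v_j$, it suffices to show
$$R^{-2}+\sum_{j\ne l}n_j^{-1}\le|n_l|^{-1}.$$
The series $\sum_{j\in\mathbb Z}(\nu_j^2-\frac14)^{-1}$ telescopes to zero. The left-hand side is therefore at most $(\frac14-\nu_l^2)^{-1}+(2D+1)/R^2$. The right-hand side is at least $(\frac14-\nu_l^2)^{-1}+4\delta$. This proves (9).

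**Step 2: a bound at every frequency.** By admissibility, there is $s_0>0$ with $as_0^2\le\frac12$ such that
$$1-c(s)^{-1}\ge(1-\delta)\,a\min(s^2,s_0^2)\quad\text{for all }s.$$
Take $R=s_0/\kappa$ and $\lambda=1-(1-\delta)^2a\kappa^2/4$. For small enough $\kappa$ and $N\kappa^2$, the conditions of (9) hold and $\lambda\ge\frac12$.

Apply (9) to $e^{itH}v$ with $\nu=\omega/\kappa$, and average over $t$ using (6). After multiplying by $(1-\delta)a\kappa^2$, we obtain
$$1-c(H-\omega)^{-1}+\lambda G\ge1-\lambda .$$
Rearranging and inverting gives $F\le\lambda\,c(H-\omega)$ on $\mathbb C^D$, for every real $\omega$.

The map $x\mapsto FxF$ is at most left multiplication by $F$. On each column of $x$, the operator $K$ acts as $\ln\alpha$ minus a constant. It follows that $\langle x,FxF\rangle\le\lambda\langle x,c(K-\omega)x\rangle$ for every $\omega$.

Let $T_0=T-|\alpha^{1/2}\rangle\langle\alpha^{1/2}|$, so that $0\le T_0\le1$. By (8), $T_0$ differs from $x\mapsto FxF$ by $O(\kappa^3)$ in operator norm. Since $c\ge1$,
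$$T_0\le\lambda'c(K-\omega)\quad\text{for every }\omega,\qquad \lambda'=\lambda+O(\kappa^3). \tag{10}$$

**Step 3: tensor powers.** Split each tensor factor into $\mathbb C\alpha^{1/2}$ and its orthogonal complement. Both $T^{\otimes n}$ and the total generator $K_1+\dots+K_n$ preserve the resulting sectors. The centered operators are spanned by the sectors in which at least one factor lies in the complement.

If factor $i$ lies in the complement, then $T^{\otimes n}$ is at most $T_0$ acting on factor $i$ alone. Diagonalize the other generators and apply (10). This gives
$$0\le T^{\otimes n}\le\lambda'c(K_1+\dots+K_n)$$
on centered operators. By Cauchy–Schwarz, $\mu_c(\rho^{\otimes n})\le\lambda'$ for all $n$. As $\delta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 14.* For Item 1, take $N=\lceil L\ln L\rceil$ and $\kappa=2\pi^2(1-(\ln L)^{-1/2})/L$. Lemma 15 gives $1-\mu_{GM}\le e^{-L}$ for large $L$, and Lemma 16 gives the stated constant.

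For Item 2, take $N=\lfloor(d-3)/2\rfloor$ and $\kappa=4/N$. The two lemmas give
$$1-\mu_{GM}\le O(N^2)e^{-\pi^2N/4},\qquad 1-\sup_n\mu_{AM}(\rho^{\otimes n})\ge\frac{1-o(1)}{2N^2}.$$
Since $\pi^2/4>2$, these imply the claim for large $d$. ∎

## V. Asymptotic Common Data and Spectral Gaps

### A. Extracting a Common Bit

Let $\operatorname{err}(\rho)$ be the infimum, over $n$ and binary local measurements on $\rho^{\otimes n}$, of the total variation distance between the outputs and a uniform common bit. Theorem 10 and Witsenhausen's protocol give $\operatorname{err}(\rho)=O(1/L)$. A collective measurement improves this to the optimal order.

> **Theorem 17.** There is an absolute constant $C$ such that, as $\varepsilon\to0$,
> $$\frac{\pi^4/16-o(1)}{L^2}\le\sup\{\operatorname{err}(\rho):\mu_{GM}(\rho)\ge1-\varepsilon\}\le\frac C{L^2}.$$

*Proof.* If $\pm1$-valued outputs are within distance $t$ of a uniform common bit, their covariance is at least $1-2t-4t^2$. Their variances are at most one, so Theorem 14 gives the lower bound.

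For the upper bound, take $L$ large. All implied constants below are absolute. Let $x$ be a centered Hermitian unit eigenvector of $S$ with eigenvalue $\mu_{GM}^2$.

**Step 1: the slow case.** If $\langle x,q(K)x\rangle\le L^{-4}$, Lemma 9 gives $1-\mu_{AM}=O(L^{-4})$. The parties measure optimal observables on each copy and output the signs of their sums. By the central limit theorem, the error tends to $\arccos(\mu_{AM})/\pi=O(L^{-2})$, as in [2].

**Step 2: producing a large frequency.** Suppose instead that $\langle x,q(K)x\rangle>L^{-4}$. Let $m=\lceil L^5\rceil$, and draw $\omega_1,\dots,\omega_m$ independently from the spectral measure of $K$ at $x$. This measure is symmetric because $x$ is Hermitian.

The sum $\sum_iq(\omega_i)$ has mean at least $L$ and variance at most its mean. Hence $\sum_i\omega_i^2\ge16$ with probability at least $\frac23$. Conditioned on the $|\omega_i|$, the Paley–Zygmund inequality for random signs gives $|\sum_i\omega_i|\ge\frac12(\sum_i\omega_i^2)^{1/2}$ with probability at least $\frac3{16}$. Therefore
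$$\Pr\Big[\sum_i\omega_i\le-2\Big]\ge\frac1{16}.$$
Replace $\rho$ by $\rho^{\otimes m}$ and $x$ by $x^{\otimes m}$. Now $\mathcal D(x)\le2m\varepsilon$, and $x$ has spectral weight at least $\frac1{16}$ on $(-\infty,-2]$.

**Step 3: isolating that frequency.** Restrict $\cos(2\pi^2t/L)$ to $|t|\le L/(4\pi)$, convolve it with the standard Gaussian, and normalize in $L^2$. Call the result $g$, and let $\hat g$ be its unitary Fourier transform. Then
$$\int g(t)^2e^{2\pi|t|}dt=O(e^{L/2}),\qquad \int|\hat g(s)|^2\big(\cosh\tfrac s2-1\big)ds=O(L^{-2}).$$
The second bound uses $e^{-s^2}(\cosh\frac s2-1)\le s^2$.

Put $x_\omega=\hat g(K-\omega)x$ and $y_\omega=\hat g(K-\omega)Tx$. Plancherel's theorem and Lemma 6 give
$$\int\mathcal D(x_\omega,y_\omega)\,d\omega=O(me^{-L/2}),\qquad \int_{\omega\le-1}\|x_\omega\|^2d\omega\ge\frac1{20}.$$
The expectations of $\cosh\frac{K-\omega}2-1$ in $x_\omega$ and in $y_\omega$ each integrate to $O(L^{-2})$.

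By averaging and rescaling, there are $\omega\le-1$ and centered $x',y'$ with $\|x'\|=1$ and $\mathcal D(x',y')=O(L^{-4})$, for which both of these expectations are $O(L^{-2})$. In particular, $\|y'\|$ and $|\langle y',Tx'\rangle|$ equal $1+O(L^{-2})$.

Write $X_\pm=\langle x',e^{\pm K/2}x'\rangle$, and define $Y_\pm$ likewise from $y'$. We have $X_+X_-\ge1$ and $e^{-\omega/2}X_++e^{\omega/2}X_-\le2+O(L^{-2})$. Consequently,
$$X_+X_-=1+O(L^{-2}),\qquad X_\pm=e^{\pm\omega/2}\big(1+O(L^{-1})\big). \tag{11}$$
The same estimates hold for $Y_\pm$.

**Step 4: counting collective excitations.** Let $X,Y$ correspond to $x',y'$ as in (1). On $n$ copies, with $n$ divisible by four, define
$$\mathsf a=\frac{\sum_{j=1}^n i^{\,j}X_j^{\mathsf T}}{\sqrt{n(X_--X_+)}},\qquad \mathsf b=\frac{\sum_{j=1}^n i^{-j}Y_j^*}{\sqrt{n(Y_--Y_+)}} .$$
The algebraic central limit theorem [19] states that mixed moments of normalized sums of independent, identically distributed, centered operators converge to the Wick sums of their ordered second moments. We apply it to blocks of four copies.

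The phases make $\langle\mathsf a\mathsf a\rangle$, $\langle\mathsf b\mathsf b\rangle$ and $\langle\mathsf a^*\mathsf b\rangle$ vanish. Moreover,
$$\langle\mathsf a^*\mathsf a\rangle=n_A:=\frac{X_+}{X_--X_+},\qquad \langle\mathsf a\mathsf a^*\rangle=n_A+1,$$
and similarly for $\mathsf b$, with $n_B$.

Alice measures $\mathsf a^*\mathsf a$ and Bob measures $\mathsf b^*\mathsf b$, obtaining $N_A$ and $N_B$. The limiting moments of $N_A$ are those of a thermal number operator. Its distribution therefore converges to the geometric distribution with mean $n_A$ and variance $s_A^2=n_A(n_A+1)$. The same holds for Bob.

Put $\bar n=(e^{-\omega}-1)^{-1}<1$. By (11), both $n_A$ and $n_B$ equal $\bar n(1+O(L^{-1}))$. The limiting covariance is
$$|\langle\mathsf a\mathsf b\rangle|^2=\frac{s_As_B\,|\langle y',Tx'\rangle|^2}{\sqrt{X_+X_-Y_+Y_-}}=s_As_B\big(1+O(L^{-2})\big).$$
It follows that
$$\lim_n\mathbb E(N_A-N_B)^2=(n_A-n_B)^2+(s_A-s_B)^2+O(\bar nL^{-2})=O(\bar nL^{-2}).$$
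Every weak limit point of $(N_A,N_B)$ is integer-valued. For large $n$, the bits $\mathbf 1[N_A>\frac12]$ and $\mathbf 1[N_B>\frac12]$ therefore disagree with probability $O(\bar nL^{-2})$. Alice's bit equals one with a probability $p$ satisfying $p(1-p)\ge\bar n/5$.

**Step 5: removing the bias.** Generate independent pairs of such bits. Each party applies von Neumann's extractor: read the bits two at a time, and output the first bit of the first unequal pair. Both outputs are uniform.

Alice reads $1/(p(1-p))$ bits on average, and the outputs agree unless the streams differ by the time she stops. By Wald's identity, the error is $O(L^{-2})$. Truncating the protocol to finitely many copies adds arbitrarily little error. ∎

### B. Spectral Gaps under Random Modular Evolution

Let $\mathcal E$ be a channel with full-rank fixed point $\alpha$, and write
$$\operatorname{gap}(\mathcal E)=1-\sqrt{\eta_{\chi^2_{GM}}(\mathcal E,\alpha)}.$$
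By [1], this is $1-\mu_{GM}$ of the associated state. Let $\mathcal J(\cdot)=\mathbb E[\alpha^{it}\cdot\alpha^{-it}]$, where $t$ is a standard Gaussian. For a Gibbs state, this is evolution under its own Hamiltonian for a random time of the order of the inverse temperature.

> **Corollary 18.** As $\varepsilon\to0$, every such channel with $\operatorname{gap}(\mathcal E)\le\varepsilon$ satisfies
> $$\operatorname{gap}(\mathcal J\circ\mathcal E\circ\mathcal J)\le\frac{\pi^4+o(1)}{\ln^2(1/\varepsilon)},$$
> uniformly in the dimension. The constant is attained by KMS-symmetric channels.

*Proof.* The contraction associated with $\mathcal J\circ\mathcal E\circ\mathcal J$ is $e^{-K^2/2}Te^{-K^2/2}$. Its norm on centered operators is $\mu_c$ for $c(\omega)=e^{\omega^2}$, which has curvature one. Apply Theorems 10 and 14. The map (8) is self-adjoint, which is the definition of KMS symmetry. ∎

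So this operation can raise a gap from $e^{-L}$ to order $L^{-2}$, but no further. For classical channels it has no effect.

## VI. Conclusion and Outlook

We have determined how much measurable correlation is forced by approximate reversibility. In particular, we have:

1. found the sharp dimension-free relation between $\mu_{GM}$ and $\mu_{AM}$ near one, including its leading constant (Theorems 10 and 14);
2. answered both open questions of [1] in the negative (Corollary 11), while exhibiting an exponential separation in the approximate setting (Theorem 14);
3. determined the order of the worst-case error in the quantum version of Witsenhausen's common bit problem (Theorem 17).

Two questions about the last result remain open.

- **What is the leading constant for a uniform common bit?** Theorem 17 determines only the order of the error.
- **Can the same order be reached with one copy?** Theorem 10 uses a single copy but permits measurements with many outcomes. Theorem 17 produces a bit but uses unboundedly many copies. We do not know whether one copy always yields a possibly biased bit whose disagreement probability, relative to its variance, is $O(1/\ln^2(1/\varepsilon))$.

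## References

[1] I. George and M. Tomamichel, "A unified approach to quantum contraction and correlation coefficients," arXiv preprint, May 2025.

[2] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.* 28, 1975.

[3] M. Raginsky, "Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory* 62, 2016.

[4] S. Beigi, "A new quantum data processing inequality," *J. Math. Phys.* 54, 2013.

[5] Y. Cao and J. Lu, "Tensorization of the strong data processing inequality for quantum chi-square divergences," *Quantum* 3, 2019.

[6] D. Petz, "Sufficient subalgebras and the relative entropy of states of a von Neumann algebra," *Commun. Math. Phys.* 105, 1986.

[7] L. Gao, H. Li, I. Marvian and C. Rouzé, "Sufficient statistic and recoverability via quantum Fisher information," *Commun. Math. Phys.* 405, 2024.

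[8] M. Wirth, "The KMS and GNS spectral gap of quantum Markov semigroups," arXiv:2604.21630.

[9] J. Wan and J. Wu, "Quantum Cheeger inequalities for KMS-symmetric quantum Markov semigroups," arXiv:2609.21368.

[10] J. Maldacena, S. H. Shenker and D. Stanford, "A bound on chaos," *JHEP* 08, 2016.

[11] J. de Boer and L. Lamprou, "Holographic order from modular chaos," *JHEP* 06, 2020.

[12] L. Gao and L. Wang, "Complete entropy contraction from conditional hyperboundedness," arXiv:2610.35863.

[13] T.-H. Yang, "Quantum data processing equality," arXiv:2609.33815.

[14] F. Cipriani, "Dirichlet forms and Markovian semigroups on standard forms of von Neumann algebras," *J. Funct. Anal.* 147, 1997.

[15] S. Goel, R. Montenegro and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.* 11, 2006.

[16] M. Navon and A. Samorodnitsky, "Linear programming bounds for codes via a covering argument," *Discrete Comput. Geom.* 41, 2009.

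[17] C.-F. Chen, M. J. Kastoryano and A. Gilyén, "An efficient and exact noncommutative quantum Gibbs sampler," arXiv:2311.09207.

[18] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," *Commun. Math. Phys.* 81, 1981.

[19] N. Giri and W. von Waldenfels, "An algebraic version of the central limit theorem," *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 42, 1978.
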